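# Short PCPs for W[1] and the Hardness of Approximating $k$-Median and $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratios $1+2/e$ for $k$-Median and $1+8/e$ for $k$-Means were shown to be optimal for parameterized algorithms under the ETH and the Gap-ETH. We derive lower bounds at these ratios from the hardness of exact Clique. Unless $\mathrm{FPT}=\mathrm{W}[1]$, neither ratio can be improved by a constant in time $2^{O(k^{1-\varepsilon})}n^{O(1)}$. An improvement in time $2^{\mathrm{poly}(k)}n^{O(1)}$ would solve $k$-Clique in time $n^{O(k^{1-\gamma})}$, for some $\gamma>0$ and all $k\ge(\log n)^{1/\gamma}$.

The same construction proves the Parameterized Inapproximability Hypothesis for single-exponential algorithms. Unless $\mathrm{FPT}=\mathrm{W}[1]$, 2-CSPs with $k$ variables have no constant-factor approximation in time $2^{O(k^{2-\varepsilon})}n^{O(1)}$. An arbitrary dependence on $k$ is not ruled out.

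## 1 Introduction

What must we assume in order to know that $k$-Median cannot be approximated better than $1+2/e$ when $k$ is small? For polynomial-time algorithms, $\mathrm P\ne\mathrm{NP}$ suffices [Fei98, GK99], and a recent preprint attains this ratio up to $\varepsilon$ [OAI26]. But NP-hardness says nothing about algorithms whose dependence on $k$ is superpolynomial.

Cohen-Addad, Gupta, Kumar, Lee and Li [CGKLL19] achieved $1+2/e+\varepsilon$ for $k$-Median and $1+8/e+\varepsilon$ for $k$-Means in time $(k/\varepsilon)^{O(k)}n^{O(1)}$. They proved that no FPT algorithm does better under the Gap-ETH, and this assumption was later weakened to the ETH [GLRSW24]. Recent work, however, treats the ETH as refuted and rebuilds lower bounds without it [MIT26, Mol26, KPSXZ26].

The natural assumption is $\mathrm{FPT}\ne\mathrm W[1]$. The obstacle to using it is the Parameterized Inapproximability Hypothesis (PIH) [LRSZ20], which asserts that 2-CSP with a constant gap is W[1]-hard when parameterized by the number of variables. Karthik, Lee and Manurangsi [KLM24] showed that this obstacle cannot be avoided: W[1]-hardness of approximating $k$-Median within some constant factor would imply PIH under randomized Turing reductions.

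**Our Results.** PIH asks for a PCP for $k$-Clique with $f(k)$ symbols of $O(\log n)$ bits each. The classical PCP theorem uses $\mathrm{poly}(n)$ symbols. When $n$ is large in terms of $k$, we construct a two-query PCP with $(\log n)^{1/2+\varepsilon}$ symbols, and a Label Cover instance with $(\log n)^{1+\varepsilon}$ left vertices. Both have perfect completeness and arbitrarily small constant soundness. The second gives our first theorem.

**Theorem 1 (Hardness from W[1]).** *Let $\delta,\varepsilon>0$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm running in time $2^{O(k^{1-\varepsilon})}n^{O(1)}$ achieves ratio $1+2/e-\delta$ for $k$-Median, ratio $1+8/e-\delta$ for $k$-Means, or ratio $1-1/e+\delta$ for Max $k$-Coverage.*

To reach running times like that of [CGKLL19], we use the hardness of larger cliques.

**Theorem 2 (Hardness from large cliques).** *Suppose that, for some $\delta>0$, one of the three ratios in Theorem 1 is achieved in time $2^{\mathrm{poly}(k)}n^{O(1)}$. Then there is $\gamma>0$ such that $k$-Clique on $n$-vertex graphs can be solved in time $n^{O(k^{1-\gamma})}$ whenever $k\ge(\log n)^{1/\gamma}$.*

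Such a Clique algorithm would solve 3-SAT with $N$ clauses in time $2^{O(N^{1-\gamma}\log N)}$. So the assumption needed here follows from the hypothesis that 3-SAT takes time $2^{N^{1-o(1)}}$.

**Constraint Satisfaction.** For CSPs, $\mathrm{FPT}\neq\mathrm W[1]$ alone gives a superexponential bound.

**Theorem 3 (PIH for single-exponential algorithms).** *Let $s\ge2$ be an integer and let $\sigma,\varepsilon\in(0,1)$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm can take an $s$-ary CSP of size $n$ with $k$ variables and distinguish value $1$ from value less than $\sigma$ in time $2^{O(k^{s-\varepsilon})}n^{O(1)}$.*

With $s=2$, this excludes time $2^{O(k)}n^{O(1)}$ and time $k^{O(k)}n^{O(1)}$ for gap 2-CSP. If the arity is part of the input and constraints are given as tables, it excludes time $2^{\mathrm{poly}(k)}n^{O(1)}$.

These results fall short of the full PIH, which concerns every computable dependence on $k$. To our knowledge, no superpolynomial lower bound on this dependence was previously derived from $\mathrm{FPT}\ne\mathrm W[1]$ for any of these problems at a fixed constant gap.

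**Roadmap:** Section 2 constructs and analyzes the proof system. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3.

### 1.1 Our Techniques

Reductions from the ETH begin with constraints of constant degree. The adjacency relation of a graph is instead an arbitrary table. If we write vertices in base $(\log n)^{\theta}$, the table extends to a polynomial of degree about $(\log n)^{1+\theta}$, whose inputs still have $O(\log n)$ bits. We pass a curve through the $\binom k2$ edges of the clique. All the adjacency conditions then become one univariate identity, and each prover checks it at one point.

The main difficulty is to force the provers to use a common curve. We need small soundness, labels of $O(\log n)$ bits, and almost no increase in the number of provers. Parallel repetition would raise that number to a large power. Instead, we pack all coefficients of the curve and of the identity into one symmetric tensor, and give each prover four contractions of it. This lengthens labels by a constant factor and adds no provers.

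For CSPs we take the curve to be *additive*. Its value at $u_1+\dots+u_s$ is then the sum of $s$ stored values, so $sQ$ variables can check the identity at $Q^s$ points.

### 1.2 Related Work

Manurangsi [Man20] improved the Gap-ETH bound of [CGKLL19] to $n^{\Omega(k)}$. Guruswami, Lin, Ren, Sun and Wu proved that the ETH rules out FPT algorithms for gap 2-CSP [GLRSW24]. Nearly tight exponents followed [GLRSW25, BKM25]. These bounds are quantitatively stronger than ours, but all of them need the ETH or more.

Under $\mathrm{FPT}\ne\mathrm W[1]$, inapproximability is known for Clique [Lin21] and Set Cover [KLM19, GR26], and a list version of PIH holds [GRS24]. For Max $k$-Coverage, the known ratio is $1-1/\rho(k)$ for any unbounded computable $\rho$, so the gap tends to zero [KLM24].

Several of our ingredients are classical:

- Restricting the low-degree extension of a table to a curve comes from [BF90, LFKN92, ALMSS98].
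- Certifying zeros by a quotient, and expanding in powers of a subspace polynomial, are as in [BS08].
- Pairwise checks between restrictions of one polynomial are familiar from verifiable secret sharing [BGW88].
- Our agreement analysis follows the near-transitivity argument of Raz and Safra [RS97], which was applied to tensor codes in [CMS17].

### 1.3 Preliminaries

In $k$-Median we are given clients and facilities in an $n$-point metric. We open $k$ facilities so as to minimize the total distance from the clients to their nearest open facilities. In $k$-Means the distances are squared. In Max $k$-Coverage we choose $k$ sets from a set system of size $n$ so as to maximize the size of their union.

The *value* of a CSP is the largest fraction of its constraints that one assignment satisfies. A *Label Cover* instance is a bipartite 2-CSP in which each edge has a map from left labels to right labels. The edge is satisfied if this map sends the left endpoint's label to the right endpoint's label.

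Logarithms are in base 2. A polynomial $P$ is *additive* if $P(z+z')=P(z)+P(z')$. We use the standard fact that $\prod_{v\in V}(z-v)$ is additive whenever $V$ is an $\mathbb F_2$-subspace of a finite field of characteristic 2.

## 2 The Proof System

Fix integers $s\ge1$ and $a\ge3$. The main test will read $s$ labels, and the tensor will have order $a$.

### 2.1 The Intuition

Encode vertices as vectors, and let the polynomial $A$ vanish on two encoded vertices exactly when they are adjacent. Given a clique $v_1,\dots,v_k$, take curves $x(z),y(z)$ that equal $v_i,v_j$ at a special point $b_{ij}$. Then $A(x(z),y(z))$ is divisible by $\prod_{i<j}(z-b_{ij})$.

The prover at a point $u$ reports the values at $u$ of the two curves and of the quotient. Suppose that a constant fraction of the provers report values of the same low-degree polynomials, and that these values satisfy the divisibility equation. Then the equation holds identically. In particular it holds at every special point, even if no prover at a special point was truthful.

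### 2.2 Algebraic Instances

An *algebraic instance* consists of a finite field $\mathbb F$, a set $H\subseteq\mathbb F$ of size $h\ge2$, integers $g\ge2$ and $m$, and a polynomial $A(x,y)$ on $\mathbb F^m\times\mathbb F^m$ of total degree at most $d$, where $1\le d\le2mh$. A *solution* is a tuple $v_1,\dots,v_g\in H^m$ with
$$A(v_i,v_j)=0\qquad\text{for all } i<j.$$

The instance comes with the following auxiliary data:

- Distinct points $b_{ij}\in\mathbb F$, for $1\le i<j\le g$.
- An integer $\Delta\ge g^2$ and polynomials $S_{ij}$ of degree less than $\Delta$. Each $S_{ij}$ equals $1$ at $b_{ij}$ and $0$ at every other $b_{i'j'}$.
- Sets $U_1,\dots,U_s\subseteq\mathbb F$, each of size $Q$.

If $s\ge2$, we also require that $\mathbb F$ has characteristic 2, that the $S_{ij}$ are additive, and that the $U_j$ are linearly independent $\mathbb F_2$-subspaces. In every case, the $Q^s$ sums $u_1+\dots+u_s$ with $u_j\in U_j$ are distinct.

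A family of instances with $Q\to\infty$ is *admissible* if $A$ can be evaluated in time $|\mathbb F|^{O(m)}$ and
$$(\Delta h)^{a-1}\le m,\qquad Q^{s-1}\le m,\qquad m^{1/(a-1)}=o(Q),\qquad d\Delta=o(Q^s).\tag{1}$$
We work with a sufficiently large member of an admissible family. Section 2.5 obtains two such families from Clique.

### 2.3 Labels and Tests

Define
$$Z(z)=\prod_{i<j}(z-b_{ij}),\qquad Z_H(z)=\prod_{c\in H}(z-c),\qquad \lambda_i=\sum_{j>i}S_{ij},\qquad \mu_j=\sum_{i<j}S_{ij}.$$
Any vectors $v_1,\dots,v_g\in\mathbb F^m$ determine two curves
$$x(z)=\sum_i\lambda_i(z)v_i,\qquad y(z)=\sum_j\mu_j(z)v_j.\tag{2}$$
They have degree less than $\Delta$, satisfy $x(b_{ij})=v_i$ and $y(b_{ij})=v_j$, and are additive if $s\ge2$.

**Splitting the quotient.** Let $D=\Delta h$. Let $W=U_2+\dots+U_s$, with $W=\{0\}$ if $s=1$, and put $L(z)=\prod_{w\in W}(z-w)$. A shift by an element of $W$ permutes the factors of $L$, so
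$$L(u_1+\dots+u_s)=L(u_1)\qquad\text{whenever }u_j\in U_j\text{ for all }j.\tag{3}$$
Let $J=\lceil d/(h|W|)\rceil$ and $M=J|W|$. Then
$$M\le3m,\qquad d\Delta\le MD\le d\Delta+Q^{s-1}D=o(Q^s),\tag{4}$$
where we used $D\le m^{1/(a-1)}=o(Q)$.

List the polynomials $z^iL(z)^{Dj}$, for $0\le i<|W|$ and $0\le j<J$, as $P_1,\dots,P_M$. Among the products $P_pL^e$ with $0\le e<D$, each degree from $0$ to $MD-1$ occurs exactly once. Hence the polynomials of degree less than $MD$ are exactly those of the form
$$\sum_{p=1}^M P_p(z)\,t_p(L(z)),\qquad\deg t_p<D.\tag{5}$$

**Addresses.** Let $E$ be the least integer with $\binom{E}{a-1}\ge6m$, and let $R=D+E$. By (1),
$$R^{a-1}=O(m),\qquad R=o(Q).$$
An *address* is an $(a-1)$-element subset of $\{D+1,\dots,R\}$. Fix distinct addresses
$$\alpha_1,\dots,\alpha_m,\qquad\beta_1,\dots,\beta_{2m},\qquad\tau_1,\dots,\tau_M.$$
For a symmetric $(a-1)$-linear form $Y$ on $\mathbb F^R$, write $Y[\alpha]$ for its value on the standard basis vectors indexed by $\alpha$.

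**Labels.** The provers are the points of $U=U_1\cup\dots\cup U_s$. Each $u\in U$ has four vectors in $\mathbb F^R$:
$$\begin{aligned}
\phi_u^0&=(1,u,\dots,u^{R-1}),\\
\phi_u^1&=(\lambda_1(u),\dots,\lambda_g(u),0,\dots,0),\\
\phi_u^2&=(\mu_1(u),\dots,\mu_g(u),0,\dots,0),\\
\phi_u^3&=(1,L(u),\dots,L(u)^{D-1},0,\dots,0).
\end{aligned}$$
A *label* for $u$ is a quadruple $(Y_u^0,Y_u^1,Y_u^2,Y_u^3)$ of symmetric $(a-1)$-linear forms on $\mathbb F^R$. There are at most $|\mathbb F|^{4R^{a-1}}=|\mathbb F|^{O(m)}$ labels. From a label we read
$$x_u=(Y_u^1[\alpha_p])_{p\le m},\qquad y_u=(Y_u^2[\alpha_p])_{p\le m},\qquad r_{u,p}=Y_u^0[\beta_p],\qquad t_{u,p}=Y_u^3[\tau_p].$$

**Tests.** There are three conditions, each checkable in time $|\mathbb F|^{O(m)}$.

1. The label of $u$ is *valid* if, for every $p\le2m$, the $p$-th coordinate $\xi_p$ of $(x_u,y_u)$ satisfies $Z_H(\xi_p)=Z(u)\,r_{u,p}$.

2. Distinct provers $u,u'$ *agree* if, as $(a-2)$-linear forms,
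$$Y_u^c(\phi_{u'}^{c'},\cdot)=Y_{u'}^{c'}(\phi_u^c,\cdot)\qquad\text{for all }c,c'\in\{0,1,2,3\}.$$

3. A tuple $(u_1,\dots,u_s)\in U_1\times\dots\times U_s$ with sum $z$ *passes* if
$$A\Big(\sum_j x_{u_j},\ \sum_j y_{u_j}\Big)=Z(z)\sum_{p=1}^M P_p(z)\,t_{u_1,p}.$$

### 2.4 Completeness and Soundness

**Lemma 4 (Completeness).** *If the instance has a solution, then there are valid labels under which all pairs agree and all tuples pass.*

*Proof.* Form the curves (2) from the solution, and let $\xi_p(z)$ be the $p$-th coordinate of $(x(z),y(z))$. The polynomial $Z_H(\xi_p(z))$ has degree less than $D$ and vanishes at every $b_{ij}$. It therefore equals $Z(z)r_p(z)$ with $\deg r_p<D$.

Likewise, $A(x(z),y(z))$ has degree less than $d\Delta\le MD$ and vanishes at every $b_{ij}$. Write its quotient by $Z$ in the form (5), which defines $t_1,\dots,t_M$.

Assign to each chosen address a vector in $\mathbb F^R$ supported on the first $D$ coordinates:

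- $X_{\alpha_p}$ lists the $p$-th coordinates of $v_1,\dots,v_g$.
- $X_{\beta_p}$ lists the coefficients of $r_p$.
- $X_{\tau_p}$ lists the coefficients of $t_p$.

A symmetric $a$-linear form $X$ is specified by its values on multisets of $a$ basis vectors. For a chosen address $\alpha$ and $i\le D$, give $\alpha\cup\{i\}$ the value $X_\alpha[i]$. This is unambiguous because $i$ is the only element that is at most $D$. Give every other multiset the value zero.

Set $Y_u^c=X(\phi_u^c,\cdot)$. All pairs agree because $X$ is symmetric. Moreover $Y_u^c[\alpha]=\langle\phi_u^c,X_\alpha\rangle$, so
$$x_u=x(u),\qquad y_u=y(u),\qquad r_{u,p}=r_p(u),\qquad t_{u,p}=t_p(L(u)).\tag{6}$$
Thus the labels are valid. Every tuple passes by (3) and, when $s\ge2$, by the additivity of $x$ and $y$. ∎

For soundness, it is enough to find one agreeing set that contains a constant fraction of passing tuples.

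**Lemma 5 (Decoding).** *Fix $\rho>0$. Let $T\subseteq U$ be a set of pairwise agreeing provers with valid labels. If at least $\rho Q^s$ passing tuples have all their entries in $T$, then the instance has a solution.*

*Proof.* The first entries of these tuples show that $|T|\ge\rho Q$. Choose $T_0\subseteq T$ of size $R$, and let $T'=T\setminus T_0$.

The vectors $\phi_{u_0}^0$ with $u_0\in T_0$ form a Vandermonde basis of $\mathbb F^R$. Hence there is a unique $a$-linear form $X$ with $X(\phi_{u_0}^0,\cdot)=Y_{u_0}^0$ for all $u_0\in T_0$. For $u\in T'$ and $u_0\in T_0$, agreement gives
$$Y_u^c(\phi_{u_0}^0,\cdot)=Y_{u_0}^0(\phi_u^c,\cdot)=X(\phi_{u_0}^0,\phi_u^c,\cdot).$$
By linearity, $Y_u^c(f,\cdot)=X(f,\phi_u^c,\cdot)$ for every $f\in\mathbb F^R$. So for each address $\alpha$ there is a vector $X_\alpha\in\mathbb F^R$ with
$$Y_u^c[\alpha]=\langle\phi_u^c,X_\alpha\rangle\qquad\text{for all }u\in T'\text{ and all }c.$$

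Define $v_i=(X_{\alpha_p}[i])_{p\le m}$ for $i\le g$, and form the curves (2). Let $r_p$ be the polynomial with coefficient vector $X_{\beta_p}$. Let $t_p$ be the polynomial whose coefficients are the first $D$ entries of $X_{\tau_p}$. Then (6) holds for every $u\in T'$.

Let $\xi_p(z)$ be the $p$-th coordinate of $(x(z),y(z))$. By validity, the polynomial
$$Z_H(\xi_p(z))-Z(z)r_p(z)$$
vanishes on $T'$. Its degree is less than $2R$, while $|T'|\ge\rho Q-R>2R$, so it is zero. Evaluating at the points $b_{ij}$ shows that every $v_i$ lies in $H^m$.

At most $sRQ^{s-1}=o(Q^s)$ tuples meet $T_0$. Hence at least $\rho Q^s/2$ passing tuples lie within $T'$. Their sums are distinct. By (3), (6) and, when $s\ge2$, additivity, each sum is a root of
$$A(x(z),y(z))-Z(z)\sum_pP_p(z)\,t_p(L(z)).$$
This polynomial has degree less than $MD+\Delta$, which is $o(Q^s)$ by (4). So it is zero, and evaluating at $b_{ij}$ gives $A(v_i,v_j)=0$. ∎

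To find such a set $T$, we show that agreement is nearly transitive.

**Claim 6.** *If distinct provers $u,u'$ do not agree, then fewer than $R$ provers agree with both.*

*Proof.* Choose $c,c'$ such that
$$\Gamma=Y_u^c(\phi_{u'}^{c'},\cdot)-Y_{u'}^{c'}(\phi_u^c,\cdot)\tag{7}$$
is a nonzero form. It has $a-2\ge1$ arguments. If $w$ agrees with both provers, then symmetry gives
$$\Gamma(\phi_w^0,\cdot)=Y_w^0(\phi_u^c,\phi_{u'}^{c'},\cdot)-Y_w^0(\phi_{u'}^{c'},\phi_u^c,\cdot)=0.$$
Any $R$ of the vectors $\phi_w^0$ span $\mathbb F^R$, so $R$ such provers would force $\Gamma=0$. ∎

**Lemma 7 (Partition).** *Fix $\eta>0$. For any labeling, there are at most $\lceil2/\eta\rceil$ disjoint sets of pairwise agreeing provers such that all but $2\eta|U|^2$ of the agreeing unordered pairs lie within one of these sets.*

This follows from Claim 6 by a graph argument, given in Appendix A.

### 2.5 Encoding Clique

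**Lemma 8 (Small cliques).** *Fix $s\ge1$, $a\ge\max(3,s+1)$ and $0<\varepsilon<1/s$. There is a computable function $n_0$ with the following property. A $k$-Clique instance with $k\ge2$ and $n\ge n_0(k)$ vertices reduces in polynomial time to an equivalent algebraic instance. These instances form an admissible family with*
$$Q\le(\log n)^{(1+\varepsilon)/s},\qquad|\mathbb F|^m=n^{O(1)}.$$
*The exponents of the polynomials do not depend on $k$.*

*Proof.* Let $\ell=\log n$ and $\theta=\varepsilon/(4a)$. Set
$$g=k,\qquad\Delta=2^{k^2},\qquad h=\lceil\ell^\theta\rceil,\qquad m=\lceil\ell/\log h\rceil=\Theta(\ell/\log\ell).$$
Choose $n_0(k)$ so that $\Delta\le\ell^\theta$ and $n$ exceeds a suitable constant. Let $Q$ be the largest power of two with $Q^s\le\ell^{1+\varepsilon}$. Let $\mathbb F$ have $Q^s$ elements, and write it as a direct sum of subspaces $U_1,\dots,U_s$ of size $Q$. Then $m\log|\mathbb F|=O(\ell)$.

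Choose any $H\subseteq\mathbb F$ of size $h$, and identify the vertices with distinct points of $H^m$. Let $A$ be the polynomial with individual degrees less than $h$ that is $0$ on pairs of adjacent vertices and $1$ on the rest of $H^m\times H^m$. Take $d=2mh$. The solutions are exactly the ordered $k$-cliques. Interpolation evaluates $A$ in polynomial time.

Since $k^2\le\theta\log\ell\le\log|\mathbb F|$, we can choose the $b_{ij}$ linearly independent over $\mathbb F_2$. Let $V_{ij}$ be the span of all these points except $b_{ij}$, and put
$$S_{ij}(z)=\prod_{v\in V_{ij}}\frac{z-v}{b_{ij}-v}.$$
This polynomial is additive, has degree less than $\Delta$, and takes the required values.

Finally, $Q=\Theta(\ell^{(1+\varepsilon)/s})$, and the four conditions in (1) follow from
$$(\Delta h)^{a-1}=O(\ell^{\varepsilon/2}),\qquad Q^{s-1}\le\ell^{1-1/s^2},\qquad m^{1/(a-1)}\le\ell^{1/s},\qquad d\Delta=O(\ell^{1+2\theta}).\qquad∎$$

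For large cliques we put many vertices into each $v_i$. We add their adjacency conditions in a field of large characteristic, which does not increase the degree.

**Lemma 9 (Large cliques).** *Fix $s=1$ and $a\ge3$, and let $\theta=1/(4a)$. A sufficiently large $k$-Clique instance with $(\log n)^{2/\theta}\le k\le n$ reduces in polynomial time to an equivalent algebraic instance. These instances form an admissible family with*
$$Q=\lceil k^{2/a}\rceil,\qquad|\mathbb F|^m=n^{O(k^{1-\theta}\log k)}.$$

*Proof.* Let $g=\lceil k^\theta\rceil$ and $t=\lceil k/g\rceil$. Add $gt-k$ universal vertices, so that we seek a clique of size $gt$ in a graph with at most $2n$ vertices. Identify the vertices with strings of $b=\lceil\log2n\rceil$ bits.

Let $\mathbb F$ be a prime field of size between $2k^2$ and $4k^2$. Take $H=\{0,1\}$ and $m=tb$. Let $A_0$ be the multilinear polynomial in $2b$ variables that is $0$ on pairs of adjacent vertices and $1$ on all other Boolean inputs.

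View $(x,y)$ as a list of $2t$ strings, and let $A(x,y)$ be the sum of $A_0$ over all $\binom{2t}2$ pairs of positions. Its degree is at most $d=2b$. On Boolean inputs it counts the pairs that are not adjacent vertices, and this count is less than $|\mathbb F|$. So the solutions are exactly the ordered cliques of size $gt$.

Choose any distinct points $b_{ij}$, let the $S_{ij}$ be their Lagrange polynomials, and set $\Delta=g^2$. Let $U_1$ be any $Q$ field elements. We have $k^{1-\theta}/2\le m=O(k^{1-\theta}\log n)=O(k)$. Conditions (1) follow from $Q^{s-1}=1$ and
$$(\Delta h)^{a-1}=O(k^{1/2}),\qquad m^{1/(a-1)}=O(k^{1/(a-1)}),\qquad d\Delta=O(k^{3\theta}).\qquad∎$$

## 3 Hardness of Max $k$-Coverage and Clustering

Throughout this section $s=1$. Thus $|U|=Q$, and passing is a condition on a single label.

### 3.1 Hardness of Label Cover

**Lemma 10.** *Fix $\sigma\in(0,1)$ and $a\ge8/\sigma^2$. Given a sufficiently large admissible instance, we can in time $|\mathbb F|^{O(m)}$ either correctly report that it has no solution, or build a Label Cover instance such that:*

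- *(Completeness) If there is a solution, the value is $1$.*
- *(Soundness) If there is no solution, the value is less than $\sigma$.*

*The instance has $Q$ left vertices, all of the same degree. Every right vertex has degree $a$, and the right alphabet has constant size.*

*Proof.* **Construction.** The left vertices are the provers. The alphabet of $u$ consists of its valid labels that pass. If some alphabet is empty, Lemma 4 shows that there is no solution. Otherwise, repeat labels to make the alphabets equally large.

Let $\mathbf u=(u_1,\dots,u_a)$ be a tuple of distinct provers. The label of $u_j$ determines a *view* in $\mathbb F^{4^a}$. Its entry at $(c_1,\dots,c_a)\in\{0,1,2,3\}^a$ is
$$Y_{u_j}^{c_j}\big((\phi_{u_i}^{c_i})_{i\ne j}\big).$$
Let $b=\lceil\log(8/\sigma^2)\rceil$. For every such $\mathbf u$ and every $\mathbb F_2$-linear map $\psi$ from binary encodings of views to $\mathbb F_2^b$, create a right vertex $(\mathbf u,\psi)$ with alphabet $\mathbb F_2^b$. Join it to each $u_j$. The projection on this edge applies $\psi$ to the view of $u_j$. There are $|\mathbb F|^{O(1)}$ right vertices, and the degrees are as claimed.

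**Completeness.** Agreeing provers have the same view. So the labels of Lemma 4 extend to a labeling that satisfies every edge.

**Soundness.** Suppose that a labeling satisfies at least a $\sigma$ fraction of the edges. Pick a random right vertex, and let $f$ be the fraction of its edges that are satisfied. Two distinct random edges at this vertex are both satisfied with probability
$$\mathbb E\left[\frac{f(af-1)}{a-1}\right]\ge\mathbb E[f^2]-\frac1a\ge\frac78\sigma^2.$$
Their left endpoints $u,u'$ form a uniformly random pair of distinct provers.

Condition on a pair $u,u'$ that does not agree, and take $\Gamma\ne0$ as in (7). One entry of the difference between their views is $\Gamma(\phi_{w_1}^0,\dots,\phi_{w_{a-2}}^0)$, where the $w_i$ are the other members of $\mathbf u$. This is a nonzero polynomial in the $w_i$ of total degree less than $aR$.

The distribution of the $w_i$ is within $O(a^2/Q)$ of independent uniform choices from $U$. By the Schwartz–Zippel lemma, the views coincide with probability at most $aR/Q+O(a^2/Q)=o(1)$. Distinct views have the same image under $\psi$ with probability $2^{-b}\le\sigma^2/8$.

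It follows that a random pair agrees with probability at least $3\sigma^2/4-o(1)$. So there are at least $\sigma^2Q^2/4$ agreeing unordered pairs. Apply Lemma 7 with $\eta=\sigma^2/16$. Its sets contain at least $\sigma^2Q^2/8$ pairs in total, so the largest has at least $\sigma^2Q/4$ members. All their labels are valid and pass, and Lemma 5 gives a solution. ∎

### 3.2 From Label Cover to Clustering

We use Feige's reduction in the form proved by Cohen-Addad et al. Their element weights depend only on the degrees of the right vertices, so the instance is unweighted when these degrees are equal.

**Lemma 11 ([Fei98]; [CGKLL19, Lemma 19]).** *For every $\delta>0$ there are an integer $a_0$ and a constant $\sigma>0$ with the following property. Consider a Label Cover instance with $Q$ left vertices, equal degrees on each side, and a right alphabet of constant size. It can be transformed in polynomial time into a Max $k'$-Coverage instance with $k'=a_0Q$ such that:*

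- *If the value is $1$, then some $k'$ sets cover every element.*
- *If the value is less than $\sigma$, then any $k'$ sets cover at most a $1-1/e+\delta$ fraction of the elements.*

Following [GK99], turn elements into clients and sets into facilities. A client is at distance $1$ from the sets that contain it and at distance $3$ from the other sets. Two distinct clients, or two distinct facilities, are at distance $2$. This is a metric.

In the first case of Lemma 11, the optimal cost per client is $1$. In the second, it is at least $1+2(1/e-\delta)$ for $k$-Median and at least $1+8(1/e-\delta)$ for $k$-Means.

### 3.3 Putting it all together

Suppose that an algorithm achieves one of the three ratios in Theorem 1. Apply Lemma 11 with $\delta/10$ to obtain $a_0$ and $\sigma$, where we may take $\sigma<1$. The algorithm then distinguishes the two cases of that lemma. By Lemma 10, for any fixed $a\ge8/\sigma^2$, it decides a large admissible instance using one call of size $|\mathbb F|^{O(m)}$ with parameter $k'=a_0Q$.

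*Proof of Theorem 1.* We may assume $\varepsilon<1$. Take a $k$-Clique instance with $n$ vertices. If $n$ is below the computable threshold required by Lemmas 8 and 10, solve it by brute force in time bounded by a function of $k$.

Otherwise apply Lemma 8 with $s=1$. The call has size $n^{O(1)}$ and parameter $k'\le a_0(\log n)^{1+\varepsilon}$. It takes time
$$2^{O((\log n)^{1-\varepsilon^2})}\,n^{O(1)}=n^{O(1)},$$
with an exponent independent of $k$. Thus Clique is fixed-parameter tractable, and $\mathrm{FPT}=\mathrm W[1]$. ∎

*Proof of Theorem 2.* Let the algorithm run in time $2^{O(k^c)}n^{O(1)}$. Fix an integer $a\ge\max(4c,8/\sigma^2)$, and let $\theta=1/(4a)$ and $\gamma=\theta/2$. Given a $k$-Clique instance with $(\log n)^{1/\gamma}\le k\le n$, apply Lemma 9. The call has $(k')^c=O(k^{2c/a})=O(\sqrt k)$. So the total time is
$$2^{O(\sqrt k)}\,n^{O(k^{1-\theta}\log k)}=n^{O(k^{1-\gamma})}.\qquad∎$$

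## 4 Extension to Constraint Satisfaction

*Proof of Theorem 3.* Take a $k$-Clique instance, and solve it by brute force if $n$ is small in terms of $k$. Otherwise apply Lemma 8 with the given $s$, with $a=s+1$, and with $\varepsilon/s$ in place of $\varepsilon$.

**Construction.** The variables are the points of $U\setminus\{0\}$. The domain of a variable is its set of valid labels. If a domain is empty, there is no clique by Lemma 4. For each tuple in $\prod_j(U_j\setminus\{0\})$, add a constraint requiring that its entries agree pairwise and that the tuple passes. The instance has size $n^{O(1)}$, and its number of variables is
$$k'\le sQ\le s(\log n)^{(1+\varepsilon/s)/s}.$$

**Completeness.** If there is a clique, Lemma 4 satisfies every constraint.

**Soundness.** Suppose that an assignment satisfies at least $\sigma(Q-1)^s\ge\sigma Q^s/2$ constraints. Give the point $0$ an arbitrary label, and apply Lemma 7 with $\eta=\sigma/(8s^2)$.

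Call an agreeing pair *exceptional* if it does not lie within one of the resulting sets. There are at most $2\eta s^2Q^2$ exceptional pairs, and each occurs in at most $Q^{s-2}$ constraints. So at least $\sigma Q^s/4$ satisfied constraints contain no exceptional pair.

Since the sets are disjoint, each such constraint lies entirely within one set. Hence some set, with $0$ removed, contains at least $\sigma Q^s/(4\lceil2/\eta\rceil)$ passing tuples. Lemma 5 gives a solution, which is a $k$-clique.

**Running time.** We have $(k')^{s-\varepsilon}=O((\log n)^{1-\varepsilon^2/s^2})$. An algorithm as in the theorem therefore decides this instance in time $n^{O(1)}$, with an exponent independent of $k$. This implies $\mathrm{FPT}=\mathrm W[1]$. ∎

The exponents in Theorems 1 and 3 come from one source: we check the identity at more points than its degree, and in Lemma 8 our bound on this degree exceeds $\log n$. Removing this dependence on $n$, while keeping labels of $O(\log n)$ bits, would prove PIH in full.

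## References

- **[ALMSS98]** S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- **[BF90]** D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.
- **[BGW88]** M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.
- **[BKM25]** M. Bafna, Karthik C. S., D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. *STOC*, 2025.
- **[BS08]** E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- **[CGKLL19]** V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. *ICALP*, 2019. arXiv:1904.12334.
- **[CMS17]** A. Chiesa, P. Manohar, I. Shinkar. On axis-parallel tests for tensor product codes. *RANDOM*, 2017.
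- **[Fei98]** U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- **[GK99]** S. Guha, S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 1999.
- **[GLRSW24]** V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. *STOC*, 2024.
- **[GLRSW25]** V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. *STOC*, 2025. arXiv:2404.08870.
- **[GR26]** V. Guruswami, X. Ren. Almost optimal FPT inapproximability for $k$-SetCover. arXiv:2609.19685.
- **[GRS24]** V. Guruswami, X. Ren, S. Sandeep. Baby PIH: parameterized inapproximability of Min CSP. *CCC*, 2024.
- **[KLM19]** Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 2019.
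- **[KLM24]** Karthik C. S., E. Lee, P. Manurangsi. On equivalence of parameterized inapproximability of $k$-median, $k$-max-coverage, and 2-CSP. arXiv:2407.08917.
- **[KPSXZ26]** M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668.
- **[LFKN92]** C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
- **[Lin21]** B. Lin. Constant approximating $k$-clique is W[1]-hard. *STOC*, 2021.
- **[LRSZ20]** D. Lokshtanov, M. S. Ramanujan, S. Saurabh, M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. *SODA*, 2020.
- **[Man20]** P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA*, 2020. arXiv:1910.11850.
- **[MIT26]** MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.
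- **[Mol26]** H. Molter. Running-time lower bounds under FPT $\ne$ W[1]. arXiv:2611.26080.
- **[OAI26]** OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, September 2026.
- **[RS97]** R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

## A Omitted Proofs

*Proof of Lemma 7.* Let $N=|U|$ and $j=\lceil2/\eta\rceil$, and recall that $R=o(N)$. Consider the graph on $U$ whose edges are the agreeing pairs. Repeatedly delete vertices of degree less than $\eta N$. This removes at most $\eta N^2$ edges. If no vertices remain, we are done.

Let $I$ be a maximum independent set in the remaining graph. If $I$ contained $j$ vertices, then by Claim 6 the union of their neighborhoods would have size at least
$$j\eta N-j^2R\ge2N-o(N)>N.$$
Hence $|I|<j$.

For $v\in I$, let $T_v$ consist of $v$ and the remaining vertices whose only neighbor in $I$ is $v$. These sets are disjoint. Each is a clique, since two nonadjacent members could replace $v$ and enlarge $I$.

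Every remaining vertex outside these sets has at least two neighbors in $I$. By Claim 6 there are at most $j^2R$ such vertices, and they meet at most $j^2RN$ edges.

Finally, let $u\in T_v$ and $v'\in I\setminus\{v\}$. Then $u$ is not adjacent to $v'$, and every neighbor of $u$ in $T_{v'}$ is a common neighbor of $u$ and $v'$. There are fewer than $R$ of them. So at most $jRN$ edges join different sets.

In total, at most $\eta N^2+(j^2+j)RN\le2\eta N^2$ edges fail to lie within one of the sets $T_v$. ∎
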